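# Estimating a log-concave density from randomly oriented projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $n$ independent vectors with a log-concave density on $\mathbb R^d$ is seen only through its projection on a known subspace of dimension $k<d$. The subspaces are uniformly distributed and independent of each other and of the vectors. Let $D=2d-k$. For fixed $d$ and $k$, bounded mean, and covariance eigenvalues bounded away from zero and infinity, we show that the minimax risk is $n^{-2/(D+1)}$ in squared Hellinger distance and $n^{-2/(D+4)}$ in total variation, up to logarithmic factors. These are the rates for direct observations in dimension $D$. One explicit estimator, with no bandwidth to choose, attains both up to logarithms. It also attains the first rate, up to a logarithm, in integrated squared error, where no linear estimator can improve on $n^{-1/(D+1)}$.

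## 1. Introduction

Pal, Woodroofe and Meyer [15] showed that a Polya frequency function of order two, that is, a log-concave density, can be estimated consistently without a bandwidth. Their application was to the line-of-sight velocities of stars. Such a velocity is one coordinate of a three-dimensional vector, and the coordinate that is seen depends on the position of the star. The problem of recovering the distribution of the whole vector from such data goes back to Ambartsumian [1]. We ask how well this can be done when the density of the vector is log-concave, with no smoothness assumed.

Fix $1\le k<d$. Let $X_1,\dots,X_n$ be a sample from a log-concave density $f$ on $\mathbb R^d$. Independently, let $L_1,\dots,L_n$ be a sample from the uniform distribution on the set $\mathbb G$ of $k$-dimensional subspaces. The data are

$$Z_i=(L_i,Y_i),\qquad Y_i=P_{L_i}X_i, \tag{1.1}$$

where $P_L$ is orthogonal projection. For $\kappa>1$, let $\mathcal F_\kappa$ be the class of upper semicontinuous log-concave densities whose mean has length at most $\kappa$ and whose covariance eigenvalues lie in $[1/\kappa,\kappa]$. Put

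$$q=d-k,\qquad D=d+q,\qquad \alpha=\frac2{D+4},\qquad \beta=\frac2{D+1}.$$

The main result is: *up to logarithmic factors, the minimax risk over $\mathcal F_\kappa$ is $n^{-\beta}$ in squared Hellinger distance and $n^{-\alpha}$ in total variation.*

For direct observations, the multivariate maximum likelihood estimator was developed by Cule, Samworth and Stewart [6]. Kim and Samworth [11] and Kur, Dagan and Rakhlin [12] found the minimax rates for $d\ge2$ to be $n^{-2/(d+1)}$ and $n^{-2/(d+4)}$ in the two losses, up to logarithms. So projection replaces $d$ by $D$: each hidden coordinate counts twice. The methods for direct observations use the likelihood or the empirical probabilities of convex sets. In the model (1.1) the likelihood is unbounded and those probabilities are not observed.

Estimation from projections has been studied under smoothness assumptions by Johnstone and Silverman [10], Beran, Feuerverger and Hall [3] and Cavalier [5], among others. Wasserstein estimation of compactly supported measures from restricted directions is treated in [17]. Log-concave densities may have sharp edges, and in that respect the closest work is by Candès and Donoho [4] and Goldenshluger and Spokoiny [9], who recover edges from the planar Radon transform in white noise. The value of elongated kernels and the inefficiency of linear methods are established in [4] for that model. Here the noise is smaller along fibers that graze the edge of the distribution. The main difficulty is to measure this gain uniformly over all convex shapes, including those with corners and ridges.

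The estimator is defined in Section 2. Section 3 proves the inequality for convex bodies that controls its variance. Upper bounds are derived in Section 4 and lower bounds in Section 5. We do not close the logarithmic gap between them.

## 2. The estimator

Write $B$ for the closed unit ball. Write $|\cdot|$ for the length of a vector and for the volume of a set in the appropriate dimension. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,k,\kappa$ and on fixed auxiliary functions and exponents. The same applies to the phrase "$n$ large". Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, let $dL$ be the uniform probability measure on $\mathbb G$, and let

$$f_L(y)=\int_{L^\perp}f(y+z)\,dz,\qquad y\in L.$$

The likelihood $\prod_i f_{L_i}(Y_i)$ has no maximum over the log-concave densities, w.p.1. To see this, take a unit vector $\theta\in L_1$ that lies in no other $L_i$. Consider the normal density with mean $Y_1$ and covariance $I-(1-t)\theta\theta^T$. As $t\downarrow0$, the first factor tends to infinity and the others have positive limits.

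A similar example shows that some restriction on the covariance is necessary. Fix $\theta$ and take the mean to be zero. As $t\downarrow0$, the laws of the data for the parameters $t$ and $t^2$ have the same limit in total variation, while the two densities become mutually singular.

We begin with the usual back-projection formula. By polar coordinates there is a $c_0>0$ for which

$$\int_{\mathbb R^d}g(\xi)\,d\xi=c_0\int_{\mathbb G}\int_L g(\xi)|\xi|^q\,d\xi\,dL. \tag{2.1}$$

Let $\tilde w(\xi)=\int e^{-i\xi\cdot u}w(u)\,du$. For real $w\in C_c^\infty(\mathbb R^d)$, $x\in\mathbb R^d$ and a positive definite matrix $A$, define the real function

$$T_w(L,y)=\frac{c_0}{(2\pi)^d}\int_L|\xi|^q\,\tilde w(A\xi)\,e^{i\xi\cdot(y-x)}\,d\xi. \tag{2.2}$$

By (2.1) and Fourier inversion,

$$ET_w(Z_1)=\int w(u)f(x+Au)\,du. \tag{2.3}$$

Fix a smooth radial probability density $\psi$ supported in $B$, and let

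$$(m,v,\Sigma)=\int(1,u,uu^T)\,\psi(u)f(x+Au)\,du.$$

Write $\lambda(\Sigma)$ for the least eigenvalue of $\Sigma$. These local moments give a lower bound for $f(x)$.

**Lemma 1.** *If $f$ is log-concave and $|v|<\lambda(\Sigma)$, then*

$$f(x)\ge m-\frac{|v|^2}{\lambda(\Sigma)}.$$

*Proof.* Let $g(u)=f(x+Au)$ and $z=\Sigma^{-1}v$. Since $|z|<1$, the function $\psi_z(u)=(1-z\cdot u)\psi(u)$ is a probability density. Moreover,

$$m':=\int\psi_zg=m-z\cdot v\ge m-\frac{|v|^2}{\lambda(\Sigma)},\qquad \int u\,\psi_zg=v-\Sigma z=0.$$

We may suppose $m'>0$. A random vector $U$ with density $\psi_zg/m'$ has mean zero, and $E[1/g(U)]\le1/m'$. Two applications of Jensen's inequality give

$$\log g(0)\ge E\log g(U)\ge-\log E[1/g(U)]\ge\log m'. \qquad\square$$

Let $\mathcal W$ be the list of functions $\psi$, $u_a\psi$ and $u_au_b\psi$ for $1\le a,b\le d$. Let $\hat m,\hat v,\hat\Sigma$ be formed from the sample means of the corresponding $T_w$. Set

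$$\delta=\frac{6d^2\log n}{n},\qquad \tau=\sum_{w\in\mathcal W}\Big\{2\Big[\frac\delta n\sum_{i=1}^nT_w(Z_i)^2\Big]^{1/2}+4\delta\|T_w\|_\infty\Big\}.$$

If $|\hat v|+\tau<\lambda(\hat\Sigma)-\tau$, let

$$\ell(x,A)=\Big[\hat m-\tau-\frac{(|\hat v|+\tau)^2}{\lambda(\hat\Sigma)-\tau}\Big]_+,$$

and otherwise let $\ell(x,A)=0$. Let $\mathcal A_n$ consist of the positive definite matrices $A\le nI$ with entries in $n^{-2}\mathbb Z$. It has at most $n^{4d^2}$ elements for $n\ge2$. The estimator is

$$\hat f_n(x)=\min\Big\{n,\ \max_{A\in\mathcal A_n}\ell(x,A)\Big\}\,\mathbf 1\{|x|\le n\}. \tag{2.4}$$

Taking the best of many confidence bounds under a shape constraint follows Dümbgen [7]. The form of $\tau$ is that of an empirical Bernstein bound; see [14].

The estimator does not use $\kappa$. It need not be log-concave or integrate to one. If a density is wanted, divide it by its integral, using any fixed density when the integral is zero. By the triangle inequality, this at most doubles $h(\hat f_n,f)$ and $\|\hat f_n-f\|_1$.

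**Lemma 2.** *Let $f$ be a log-concave density. For each $x$ there is an event $\Omega_x$ with $P(\Omega_x^c)\le Cn^{-2d^2}$ on which $\hat f_n(x)\le f(x)$ and, for all $A\in\mathcal A_n$,*

$$\max\{|\hat m-m|,|\hat v-v|,\|\hat\Sigma-\Sigma\|\}\le\tau\le C\sum_{w\in\mathcal W}\big\{(\delta ET_w^2)^{1/2}+\delta\|T_w\|_\infty\big\}. \tag{2.5}$$

*Proof.* Fix $A$ and $w$. Write $T=T_w$ and $b=\|T\|_\infty$, and let $E_n$ denote a sample mean. By Bernstein's inequality, with probability at least $1-4e^{-n\delta}$,

$$|E_nT-ET|\le(2\delta ET^2)^{1/2}+b\delta$$

and

$$|E_nT^2-ET^2|\le(2\delta b^2ET^2)^{1/2}+b^2\delta\le\tfrac12ET^2+2b^2\delta.$$

These imply $|E_nT-ET|\le2(\delta E_nT^2)^{1/2}+4b\delta$ and $E_nT^2\le\frac32ET^2+2b^2\delta$. Now (2.3) and a union bound give (2.5). By (2.5) and Lemma 1, every $\ell(x,A)$ is at most $f(x)$. □

**Example.** Table 1 lists three cases of the model. The astronomical cases presume stars spread over the sky with a common velocity distribution. They do not include a single distant galaxy such as that in [15], whose lines of sight fill only a narrow cone.

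Table 1. *Minimax rates over $\mathcal F_\kappa$, up to logarithms.*

| Data | $d$ | $k$ | Squared Hellinger | Total variation |
|---|---|---|---|---|
| Planar emission tomography | 2 | 1 | $n^{-1/2}$ | $n^{-2/7}$ |
| Transverse velocities | 3 | 2 | $n^{-2/5}$ | $n^{-1/4}$ |
| Line-of-sight velocities | 3 | 1 | $n^{-1/3}$ | $n^{-2/9}$ |

## 3. An inequality for convex bodies

For an origin-symmetric convex body $M$ with polar $M^\circ$, and for $p\in\{q,2q\}$, let

$$I_p(M,L)=\int_{M^\circ\cap L}|\xi|^p\,d\xi.$$

This is decreasing in $M$, and $I_p(tM,L)=t^{-p-k}I_p(M,L)$. Note that $q+k=d$ and $2q+k=D$. If $r$ is the inradius of $P_LM$ in $L$, then

$$I_p(M,L)\asymp\frac{r^{-p}}{|P_LM|},\qquad |M\cap L^\perp|\,|P_LM|\asymp|M|,\qquad |M|\,|M^\circ|\asymp1. \tag{3.1}$$

These relations are elementary for ellipsoids. They extend to $M$ by John's theorem, which gives a centered ellipsoid $\mathcal E$ with $\mathcal E\subset M\subset\sqrt d\,\mathcal E$.

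Let $K$ be a convex body and $x$ an interior point. The Macbeath region [13] of $x$, translated to the origin, is

$$M_x=\{u:x+u\in K,\ x-u\in K\}.$$

Define

$$S(x)=\sup_{L}I_q(M_x,L),\qquad V(x)=\int_{\mathbb G}|K\cap(x+L^\perp)|\,I_{2q}(M_x,L)\,dL,$$

and $N=S+V$. In Section 4, $S$ will bound the supremum of $T_w$, and $V$ its second moment, when $AB$ has the shape of $M_x$. We shall show that $N$ exceeds $u$ only on a set of volume $O(u^{-\beta})$.

The inclusions and the covering in the next lemma are standard; see [8] and [2].

**Lemma 3.** *(a) If $x\in y+\frac12M_y$, then $\frac12M_y\subset M_x\subset\frac32M_y$, $S(x)\asymp S(y)$ and $N(x)\asymp N(y)$.*

*(b) Every set $\Delta\subset\operatorname{int}K$ contains a countable family of points $y_i$ such that the sets $y_i+\frac15M_{y_i}$ are disjoint and every $y\in\Delta$ lies in some $y_i+\frac12M_{y_i}$.*

*Proof.* Write $K$ as an intersection of half-spaces $\{z:\nu\cdot z\le c_\nu\}$. Then

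$$M_y=\{u:|\nu\cdot u|\le c_\nu-\nu\cdot y\ \text{for all }\nu\}.$$

It follows that, for $0<t<1$,

$$(1-t)M_y\subset M_x\subset(1+t)M_y\quad\text{if }x\in y+tM_y. \tag{3.2}$$

If $u\in M_y$, then $z\mapsto(z+y-u)/2$ maps $K\cap(y+u+L^\perp)$ into $K\cap(y+L^\perp)$. In (a) we have $x-y\in M_x\cap M_y$, so the sections through $x$ and $y$ have volumes within a factor $2^q$ of each other. This proves (a).

For (b), take a maximal family with the disjointness property. It is countable because the sets have positive volume. For $y\in\Delta$, the set $y+\frac15M_y$ meets some $y_i+\frac15M_{y_i}$. Applying (3.2) at a common point gives $M_y\subset\frac32M_{y_i}$. Hence $y-y_i\in(\frac15+\frac3{10})M_{y_i}$. □

Let $\|\xi\|_x=\max_{u\in M_x}\xi\cdot u$, and let

$$a(x)=\min_{|\xi|=1}\|\xi\|_x,\qquad b(x)=\min_{\dim H=2}\ \max_{\xi\in H,\,|\xi|=1}\|\xi\|_x.$$

Up to constants, these are the two shortest axes of $M_x$. The first is the distance from $x$ to $\partial K$.

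**Lemma 4.** *If $K\subset RB$, then for $t>0$,*

$$|\{x:a(x)<t\}|\le CR^{d-1}t,\qquad |\{x:b(x)<t\}|\le CR^{d-2}t^2.$$

*Proof.* The first volume is at most $t$ times the surface area of $K$, which gives the first bound.

For the second, begin with $d=2$, where the bound is a relative of Holditch's theorem on sliding chords. By continuity, every interior point $x$ is the midpoint of a chord with endpoints $x\pm u\in\partial K$. If $b(x)<t$, then $|u|<t$. Let $\gamma$ parametrize $\partial K$ by arc length, and put

$$\Phi_\pm(s,s')=\tfrac12[\gamma(s)\pm\gamma(s')].$$

These Lipschitz maps have the same absolute Jacobian. So, by the area formula,

$$|\{b<t\}|\le\int_{\{|\Phi_-|<t\}}|\det\Phi_+'|\,ds\,ds'=\int_{|u|<t}\#\Phi_-^{-1}(u)\,du.$$

For almost every $u$, no segment of $\partial K$ is parallel to $u$, and $2|u|$ is not the greatest length of a chord parallel to $u$. For such $u$, the points of $\Phi_-^{-1}(u)$ correspond to the chords of length $2|u|$ parallel to $u$. There are at most two of these, since the length of a chord is a concave function of its offset. Thus $|\{b<t\}|\le2\pi t^2$.

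Now let $d>2$ and $b(x)<t$. There is a two-dimensional subspace $H$ with $|P_Hu|<t$ on $M_x$. By the Cauchy–Binet formula, $P_H:\Pi\to H$ has absolute determinant at least $1/d$ for some coordinate plane $\Pi$. Its singular values are at most one, so both are at least $1/d$. Therefore $|u|<dt$ on $M_x\cap\Pi$, which is the Macbeath region of $x$ in the planar body $K\cap(x+\Pi)$. Apply the planar bound and Fubini's theorem, and sum over $\Pi$. □

The next lemma says that a hyperplane through $x$ which cuts deeply into $K$ does not see the shortest axis of $M_x$.

**Lemma 5.** *Suppose $B\subset K\subset RB$, $x\in\operatorname{int}K$ and $y\in\frac12K$. If $\theta\cdot(x-y)=0$, then*

$$\|\theta\|_x\ge\frac{b(x)|\theta|}{17R}.$$

*Proof.* Take $|\theta|=1$ and put $t=\|\theta\|_x$. Since $b(x)\le R$, we may suppose $t<1/4$. Let $r\in(0,1]$ be the largest number for which $x\in(1-r)K$. Then $rB\subset M_x$, so $r\le t$.

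There is a $\nu$ with $\nu\cdot z\le1$ on $K$ and $\nu\cdot x=1-r$. It satisfies

$$|\nu|\le1,\qquad \|\nu\|_x\le r\le t,\qquad \nu\cdot(x-y)\ge\tfrac14.$$

Let $\nu'=\nu-(\nu\cdot\theta)\theta$. Then $\|\nu'\|_x\le2t$. Also $\nu'\cdot(x-y)\ge1/4$, so $|\nu'|\ge1/(8R)$. Every unit vector $\xi$ in the plane spanned by $\theta$ and $\nu'$ therefore has $\|\xi\|_x\le t+16Rt$. □

**Theorem 3.1.** *If $K\subset RB$ and $R\ge1$, then for all $u>0$,*

$$|\{x\in\operatorname{int}K:N(x)>u\}|\le CR^{d-1}u^{-\beta}. \tag{3.3}$$

*Consequently,*

$$\int_K\min(1,N/u)^\gamma\le CR^{d-1}u^{-\beta}\quad(\gamma>\beta),\qquad \int_KN^\gamma\le CR^d\quad(0<\gamma<\beta). \tag{3.4}$$

*Proof.* The bounds (3.4) follow from (3.3) by integrating the distribution function. We prove (3.3) first for $S$ and then for $V$.

Let $a_1\le\dots\le a_d$ be the semi-axes of a John ellipsoid $\mathcal E\subset M_x$. By interlacing of eigenvalues, the semi-axes of $\mathcal E^\circ\cap L$ are at most $1/a_1,\dots,1/a_k$. Also $a(x)\le\sqrt d\,a_1$ and $b(x)\le\sqrt d\,a_2$. Hence

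$$S(x)\le Ca(x)^{-q-1}b(x)^{1-k}\le C\min\{a(x),b(x)^2\}^{-(D+1)/2}.$$

By Lemma 4, (3.3) holds with $S$ in place of $N$, and so does (3.4).

Next, take the points $y_i$ of Lemma 3(b) for $\Delta=\operatorname{int}K$, and write

$$M_i=M_{y_i},\qquad K_i=K\cap[y_i+(2q+1)M_i].$$

Choose linear maps $U_i$ with $B\subset U_iM_i\subset\sqrt dB$. The bodies $K_i'=U_i(K_i-y_i)$ satisfy

$$B\subset U_iM_i\subset K_i'\subset CB.$$

For $x\in\operatorname{int}K_i$, let $b_i(x)$ be the function $b$ of the body $K_i'$, evaluated at $U_i(x-y_i)$.

Fix $x$ and $L$. Let $F=K\cap(x+L^\perp)$, and let $y$ be its centroid, which is interior to $K$. Minkowski's inclusion $y-F\subset q(F-y)$, valid for the centroid of any $q$-dimensional convex body, gives $F-y\subset qM_y$. Choose $i$ with $y\in y_i+\frac12M_i$. By Lemma 3(a), $F-y\subset\frac32qM_i$. So

$$x\in\operatorname{int}K_i,\qquad |F|\le C|M_i\cap L^\perp|. \tag{3.5}$$

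For $\xi\in L$ we have $\xi\cdot(x-y)=0$, and $U_i(y-y_i)\in\frac12K_i'$. Apply Lemma 5 to $K_i'$ with $\theta=U_i^{-T}\xi$. Since $K_i\subset K$, it gives

$$\|\xi\|_x\ge c\,b_i(x)|U_i^{-T}\xi|\ge c\,b_i(x)\|\xi\|_{y_i},\qquad \xi\in L.$$

Therefore

$$I_{2q}(M_x,L)\le Cb_i(x)^{-D}I_{2q}(M_i,L). \tag{3.6}$$

Moreover, by (3.1) and (2.1),

$$\begin{aligned}\int_{\mathbb G}|M_i\cap L^\perp|\,I_{2q}(M_i,L)\,dL&\le C|M_i|\int_{\mathbb G}I_q(M_i,L)^2\,dL\\&\le C|M_i|\,|M_i^\circ|\,S(y_i)\le CS(y_i).\end{aligned}$$

The index $i$ in (3.5) and (3.6) depends on $L$. Summing over all possible indices and then integrating over $L$ yields

$$V(x)\le C\sum_{i:\,x\in\operatorname{int}K_i}b_i(x)^{-D}S(y_i). \tag{3.7}$$

Fix $\gamma$ with $\beta<\gamma<2/D$. Since $D\gamma<2$, Lemma 4 for $K_i'$ gives $\int_{K_i}b_i^{-D\gamma}\le C|M_i|$. Also $|K_i|\le C|M_i|$. The function $t\mapsto\min(1,t)^\gamma$ is subadditive, so (3.7) implies

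$$\begin{aligned}|\{V>u\}|&\le\int_K\min(1,V/u)^\gamma\le C\sum_i|M_i|\min\{1,S(y_i)/u\}^\gamma\\&\le C\int_K\min(1,S/u)^\gamma\le CR^{d-1}u^{-\beta}.\end{aligned}$$

The third inequality uses the disjointness of the sets $y_i+\frac15M_i$ and Lemma 3(a). □

## 4. Rates of convergence

Throughout this section $f\in\mathcal F_\kappa$ and $\varphi=\log f$. By [11, Theorem 2], log-concave densities with mean zero and identity covariance have a common envelope $Ce^{-c|x|}$. An affine change of variables gives the same for $\mathcal F_\kappa$. With Chebyshev's inequality, this shows that $f^*=\max f\asymp1$.

For $j\ge1$, let

$$K_j=\{f\ge e^{-j}f^*\},\qquad \Delta_j=\{e^{-j}f^*<f\le e^{1-j}f^*\}\cap\operatorname{int}K_{j+1}.$$

The $K_j$ are convex bodies with $K_j\subset CjB$. The $\Delta_j$ partition $\{f>0\}$ up to a null set.

In Lemmas 6–9, $j$ is fixed, and $M_x,S,V,N$ refer to the body $K=K_{j+1}$. The constants do not depend on $j$. If $x\in\Delta_j$ and $u\in M_x$, then $\varphi(x\pm u)\ge\varphi(x)-2$. By concavity,

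$$|\varphi(x+u)-\varphi(x)|\le2\rho\qquad(u\in\rho M_x,\ 0<\rho\le1). \tag{4.1}$$

**Lemma 6.** *If $x\in\Delta_j$, $t\ge1$ and $y\in tP_LM_x$, then*

$$f_L(P_Lx+y)\le Ct^q\,|K\cap(x+L^\perp)|.$$

*Proof.* Write $y=tP_Lu$ with $u\in M_x$. Let $l\ge1$ and $z\in K_{j+l}\cap(x+y+L^\perp)$. Concavity of $\varphi$ gives $x+(z-x)/l\in K$. So $x+(z-x)/(lt)$ and $x-u/l$ both belong to $K$. Their midpoint,

$$x+\frac{z-x-tu}{2lt},$$

belongs to $K\cap(x+L^\perp)$. Hence

$$|K_{j+l}\cap(x+y+L^\perp)|\le(2lt)^q|K\cap(x+L^\perp)|.$$

Now use $f\le f^*\sum_{l\ge1}e^{1-l}\mathbf 1_{K_{j+l}}$. □

**Lemma 7.** *Suppose $x\in\Delta_j$, $0<\rho\le1$ and*

$$\frac{\rho}{4\sqrt d}M_x\subset AB\subset\rho M_x. \tag{4.2}$$

*Then $\|T_w\|_\infty\le C\rho^{-d}S(x)$ and $ET_w^2\le C\rho^{-D}V(x)$ for $w\in\mathcal W$.*

*Proof.* Fix $L$. Let $Q$ be the positive definite operator on $L$ with $|Q\xi|=|A\xi|$, and let $r$ be its least eigenvalue. Then $P_L(AB)=Q(B\cap L)$, so $I_p(AB,L)\asymp r^{-p}/\det Q$. Substituting $\xi=Q^{-1}\zeta$ in (2.2) gives

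$$T_w(L,P_Lx+Qz)=\frac{c_0\,r^{-q}}{(2\pi)^d\det Q}\,G(z),$$

where

$$G(z)=\int_Lg(\zeta)e^{i\zeta\cdot z}\,d\zeta,\qquad g(\zeta)=|rQ^{-1}\zeta|^q\,\tilde w(AQ^{-1}\zeta).$$

Here $rQ^{-1}$ has norm one, $AQ^{-1}$ is an isometry of $L$ into $\mathbb R^d$, and $\tilde w$ is a Schwartz function. The weak derivatives of $|\xi|^q$ of order $i\le q$ are bounded by $C|\xi|^{q-i}$. So $\|g\|_1\le C$, and the derivatives of $g$ of order at most $q$ have $L^2$ norms at most $C$. By Plancherel's theorem,

$$\|G\|_\infty\le C,\qquad \int_L|G(z)|^2(1+|z|)^{2q}\,dz\le C.$$

The first bound gives $|T_w(L,\cdot)|\le CI_q(AB,L)$. Since $Qz\in|z|P_LM_x$, the second bound and Lemma 6 give

$$\int_LT_w(L,y)^2f_L(y)\,dy\le C\,I_{2q}(AB,L)\,|K\cap(x+L^\perp)|.$$

The lemma follows from (4.2) and the homogeneity of $I_p$. □

For $x\in\operatorname{int}K$, let $\eta(x)=e^{2j}\delta N(x)$. For $x\in\Delta_j$, let

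$$\omega(x,\rho)=\sup_{u\in\rho M_x}[2\varphi(x)-\varphi(x+u)-\varphi(x-u)]$$

and

$$\epsilon(x)=\min\Big\{1,\ \inf_{0<\rho\le1}\big[\omega(x,\rho)+\rho^2+(\eta(x)\rho^{-D})^{1/2}\big]\Big\}.$$

**Lemma 8.** *If $n$ is large, $j\le\log n$ and $x\in\Delta_j$, then on $\Omega_x$,*

$$0\le f(x)-\hat f_n(x)\le Cf(x)\epsilon(x).$$

*Proof.* By Lemma 2, $0\le\hat f_n(x)\le f(x)$. So it suffices to consider those $\rho$ for which $\rho$ and $t=(\eta(x)\rho^{-D})^{1/2}$ are both less than a small constant.

We first find $A\in\mathcal A_n$ satisfying (4.2). We have $K\subset RB$ with $R=C\log n$. Taking $L$ to contain a direction at which $a(x)$ is attained, (3.1) gives $S(x)\ge c\,a(x)^{-q-1}R^{1-k}$. Since $t\le1$ and $D\ge q+1$,

$$[\rho a(x)]^{q+1}\ge c\,\delta R^{1-k}.$$

As $q+1\ge2$, it follows that $\rho a(x)\ge1/n$ for large $n$.

Let $A_0$ be positive definite with $A_0B$ a John ellipsoid of $\frac12\rho M_x$. Its least eigenvalue is at least $1/(2\sqrt d\,n)$. Rounding its entries changes it by at most $d/n^2$ in norm. For large $n$, the rounded matrix $A$ therefore belongs to $\mathcal A_n$ and satisfies $\frac12|A_0\xi|\le|A\xi|\le2|A_0\xi|$ for all $\xi$. This gives (4.2).

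For this $A$, Lemmas 2 and 7 and the relation $f(x)\asymp e^{-j}$ give $\tau\le Ctf(x)$. From (4.1) and the symmetry of $\psi$,

$$|v|\le C\rho f(x),\qquad \lambda(\Sigma)\ge cf(x),\qquad m\ge f(x)e^{-\omega(x,\rho)/2}.$$

The last bound uses the arithmetic-geometric mean inequality for the pair $f(x\pm Au)$. Since $\rho$ and $t$ are small, $|v|+2\tau<\lambda(\Sigma)-2\tau$, and

$$\ell(x,A)\ge m-2\tau-\frac{(|v|+2\tau)^2}{\lambda(\Sigma)-2\tau}\ge f(x)\{1-C[\omega(x,\rho)+\rho^2+t]\}.$$

The truncations in (2.4) have no effect at $x$ when $n$ is large. □

**Lemma 9.** *If $0<p<(D+4)/D$, then*

$$\int_{\Delta_j}\epsilon^p\le C\int_K\min(1,\eta)^{\alpha p}.$$

*Proof.* Fix $y\in\Delta_j$, and let $\Gamma=\Delta_j\cap(y+\frac12M_y)$. We claim that

$$\int_\Gamma\omega(x,\rho)\,dx\le C\rho^2|M_y|,\qquad 0<\rho\le1. \tag{4.3}$$

Since $\omega\le4$, we may suppose that $s=2d\rho\le1/4$. The claim is affine invariant, so take $y=0$ and $B\subset M_y\subset\sqrt dB$. By (4.1), the concave function $\varphi$ has oscillation at most $4$ on $M_y$. Its slopes on $\frac34M_y$ are therefore at most $16$ in absolute value.

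For $x\in\Gamma$, the set $\rho M_x\subset\frac32\rho M_y$ lies in the convex hull of the points $\pm se_i$, where the $e_i$ are the coordinate vectors. The second difference defining $\omega$ is a non-negative, even, convex function of $u$. Hence

$$\omega(x,\rho)\le\sum_{i=1}^d[2\varphi(x)-\varphi(x+se_i)-\varphi(x-se_i)].$$

On a chord $[x_0,x_1]$ of $\frac12M_y$ parallel to $e_i$, the integral of the $i$th term is

$$\int_0^s\!\!\int_0^s[\varphi'(x_0+t-t')-\varphi'(x_1+t-t')]\,dt\,dt'\le32s^2,$$

where $\varphi'$ is the derivative along that line. Fubini's theorem gives (4.3).

By Lemma 3(a), $\eta\le C_1\eta(y)$ on $\Gamma$. Given $0<t\le1$, put $\rho=[4C_1\eta(y)/t^2]^{1/D}$. If $\rho\le1$, then $\epsilon(x)>t$ implies $\omega(x,\rho)+\rho^2>t/2$. By (4.3) and Markov's inequality,

$$|\{x\in\Gamma:\epsilon(x)>t\}|\le C|M_y|\frac{\rho^2}t\le C|M_y|\Big[\frac{\eta(y)^\alpha}{t}\Big]^{(D+4)/D}.$$

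If $\rho>1$, the same bound is trivial. The left side is also at most $|M_y|$. Integrating against $pt^{p-1}dt$ gives

$$\int_\Gamma\epsilon^p\le C|M_y|\min\{1,\eta(y)\}^{\alpha p}\le C\int_{y+M_y/5}\min(1,\eta)^{\alpha p}.$$

Sum this over the points supplied by Lemma 3(b) for $\Delta=\Delta_j$. □

**Theorem 4.1.** *In the model (1.1), for large $n$ and all $f\in\mathcal F_\kappa$,*

$$E\|\hat f_n-f\|_1\le C\Big(\frac{\log n}n\Big)^{\alpha},\qquad E\|\hat f_n-f\|_2^2\le C\Big(\frac{\log n}n\Big)^{\beta},$$

*and*

$$Eh^2(\hat f_n,f)\le\begin{cases}C(\log n/n)^{\beta},&d\ge3,\\ Cn^{-1/2}(\log n)^{5/2},&d=2.\end{cases}$$

*Proof.* Each risk is an integral over $x$ of an expected pointwise loss. For $|x|\le n$ that loss is at most $Cn^2$, so the events $\Omega_x^c$ contribute at most $Cn^{d+2-2d^2}\le C/n$. On $\Omega_x$, and always when $|x|>n$, we have $0\le\hat f_n(x)\le f(x)$. The remaining contribution from outside $\bigcup_{j\le\log n}\Delta_j$ is therefore at most

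$$C\sum_{j>\log n}e^{-j}j^d\le\frac{C(\log n)^d}n.$$

Both contributions are negligible.

Let $j\le\log n$. Since $\alpha<\beta$, Lemma 9 with $p=1$ and (3.4) give

$$\int_{\Delta_j}\epsilon\le Cj^d(e^{2j}\delta)^\alpha.$$

Since $D\ge3$, we can choose $p$ with

$$\frac{D+4}{D+1}<p<\min\Big\{2,\frac{D+4}D\Big\}.$$

Then $\alpha p>\beta$, and the same two results give

$$\int_{\Delta_j}\epsilon^2\le\int_{\Delta_j}\epsilon^p\le Cj^{d-1}(e^{2j}\delta)^\beta.$$

By Lemma 8, the pointwise absolute, squared and squared Hellinger losses on $\Omega_x$ are at most $Cf\epsilon$, $Cf^2\epsilon^2$ and $Cf\epsilon^2$. Their contributions are thus at most constant multiples of

$$\delta^\alpha\sum_{j\le\log n}j^de^{-(1-2\alpha)j},\qquad \delta^\beta\sum_{j\le\log n}j^{d-1}e^{-(2-2\beta)j},\qquad \delta^\beta\sum_{j\le\log n}j^{d-1}e^{-(1-2\beta)j}.$$

The first two sums are bounded. If $d\ge3$, then $D\ge4$ and $\beta<1/2$, so the third is bounded too. If $d=2$, then $\beta=1/2$ and the third sum is at most $(\log n)^2$. □

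## 5. Lower bounds

We use the following form of Assouad's lemma; see [16, Section 2.7]. Estimators are taken to be non-negative when the loss is $h^2$.

**Lemma 10.** *Let $f_0$ be a positive density. Let $g_1,\dots,g_J$ have disjoint supports and satisfy $\int g_i=0$, $|g_i|\le f_0/2$ and*

$$\int_{\mathbb G}\int_L\frac{(g_i)_L^2}{(f_0)_L}\,dy\,dL\le\frac1n. \tag{5.1}$$

*Then the maximum risks of any estimator over the densities $f_\sigma=f_0+\sum_i\sigma_ig_i$, $\sigma\in\{0,1\}^J$, in the losses $h^2$, $\|\cdot\|_2^2$ and $\|\cdot\|_1$, are at least*

$$c\sum_i\int\frac{g_i^2}{f_0},\qquad c\sum_i\int g_i^2,\qquad c\sum_i\int|g_i|.$$

*Proof.* Suppose $\sigma$ and $\sigma'$ differ only in the $i$th place. Since $f_\sigma,f_{\sigma'}\ge f_0/2$, the squared Hellinger distance between the laws of one observation is at most $1/(2n)$. The total variation distance between the laws of the sample is then at most $2^{-1/2}$. On the support of $g_i$, the losses of any function against $f_\sigma$ and $f_{\sigma'}$ add up to at least a constant times the $i$th term above. Average over $\sigma$ and sum over $i$. □

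**Theorem 5.1.** *In the model (1.1), for large $n$, every estimator has maximum risk over $\mathcal F_\kappa$ at least $cn^{-\beta}$ in each of the losses $h^2$ and $\|\cdot\|_2^2$, and at least $cn^{-\alpha}$ in the loss $\|\cdot\|_1$.*

*Proof.* As in [11], the first construction places perturbations around a sphere. Here the edge of the ball is softened, so that oscillating perturbations preserve log-concavity. The oscillation hides them from most subspaces.

For small $s>0$, let

$$f_0(x)=c_s\exp\{-[(|x|^2-1)_+/s]^2\}.$$

This is a log-concave density, and $c_s\to1/|B|$ as $s\to0$. Near a unit vector $e$, introduce coordinates $z=(z_1,z')$ by

$$x=(1+s/2+sz_1)e+\sqrt s\,z',\qquad z'\perp e.$$

On $\{|z|\le1/4\}$, the function $-\log(f_0/c_s)$ converges in $C^2$ to $(1+2z_1+|z'|^2)^2$. The Hessian of this limit is positive definite there.

Fix a non-zero radial function $\chi\in C_c^\infty(\{|z|<1/4\})$, and let

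$$g(x)=\epsilon_0(\partial_1^d\chi)(z).$$

For a small fixed $\epsilon_0>0$ and all small $s$, we have $|g|\le f_0/2$, and $\log(f_0+g)$ has negative definite Hessian on $\{|z|\le1/4\}$. Also $\int g=0$ and

$$\int g^2\asymp\int\frac{g^2}{f_0}\asymp s^{(d+1)/2}.$$

Choose $J\asymp s^{-(d-1)/2}$ unit vectors at mutual distances at least $2\sqrt s$. The corresponding $g_i$ have disjoint supports. Every $f_\sigma$ is log-concave, because concavity is a local property.

To check (5.1), fix $L$ with $t=|P_{L^\perp}e|>0$. The unit vector $P_{L^\perp}e/t$ has the form $te+\zeta$, with $\zeta\perp e$ and $|\zeta|\le1$. In the $z$ coordinates, differentiation along it is

$$(t/s)\,\partial_1+s^{-1/2}\,\partial_\zeta.$$

Integration over $L^\perp$ annihilates this derivative of any smooth compactly supported function. So $\partial_1$ may be replaced by $-(\sqrt s/t)\partial_\zeta$ under that integral. Doing this $d$ times gives

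$$g_L=(\sqrt s/t)^d\,\bar g_L,\qquad\text{where }\ \bar g(x)=\epsilon_0[(-\partial_\zeta)^d\chi](z).$$

By the Cauchy–Schwarz inequality on each fiber, $\int_Lg_L^2/(f_0)_L\le\int g^2/f_0$, and likewise for $\bar g$. Hence

$$\int_L\frac{g_L^2}{(f_0)_L}\le Cs^{(d+1)/2}\min(1,\sqrt s/t)^{2d}.$$

For uniform $L$, the variable $t^2$ has the Beta$(q/2,k/2)$ distribution, so $P(t\le u)\le Cu^q$. Since $2d>q$, the left side of (5.1) is at most

$$Cs^{(d+1)/2}s^{q/2}=Cs^{(D+1)/2}.$$

Thus (5.1) holds with $s=cn^{-\beta}$. Lemma 10 gives the lower bound $cJs^{(d+1)/2}\asymp n^{-\beta}$ for the first two losses.

The means and covariances of the $f_\sigma$ converge to $0$ and $I/(d+2)$, uniformly in $\sigma$. Dilation by $\sqrt{d+2}$ therefore puts these densities in $\mathcal F_\kappa$ for large $n$. It gives an equivalent experiment and changes the losses by at most a constant factor.

For the third loss, let $f_0$ be standard normal, and let

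$$g_i(x)=\epsilon_0s^2(\partial_1\chi)\big((x-x_i)/s\big),$$

where the $x_i$ are $J\asymp s^{-d}$ points of $B$ at mutual distances at least $s$. The $g_i$ have disjoint supports and $C^2$ norms $O(\epsilon_0)$. So all the $f_\sigma$ lie in $\mathcal F_\kappa$ when $\epsilon_0$ and $s$ are small.

Each $(g_i)_L$ is $O(s^{2+q})$. It is supported on a set of volume $O(s^k)$, on which $(f_0)_L\ge c$. The left side of (5.1) is thus $O(s^{D+4})$. Taking $s=cn^{-1/(D+4)}$ gives the lower bound $cJs^{d+2}\asymp n^{-\alpha}$. □

Call an estimator *linear* if it has the form $n^{-1}\sum_i\Psi(Z_i)$, where $\Psi$ is a measurable map into $L^2(\mathbb R^d)$ that may depend on $n$. This includes filtered back-projection and orthogonal series estimators with any non-random choice of smoothing. The next result is an analogue, for the model (1.1), of the planar white noise phenomenon in [4].

**Theorem 5.2.** *In the model (1.1), for large $n$, every linear estimator has maximum risk over $\mathcal F_\kappa$ at least $cn^{-1/(D+1)}$ in the loss $\|\cdot\|_2^2$.*

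*Proof.* Let $r$ be the maximum risk, and suppose $r\le1$. Put $R=\sqrt{d+2}$. For $a\in B$, let $f_a\in\mathcal F_\kappa$ be the uniform density on $a+RB$. Write

$$\Lambda g=\int_{\mathbb G}\int_L\Psi(L,y)g_L(y)\,dy\,dL.$$

The decomposition of the risk into bias and variance gives

$$\|\Lambda f_a-f_a\|_2^2\le r,\qquad E_{f_a}\|\Psi(Z_1)\|_2^2\le nr+C.$$

The average of the $f_a$ over $a\in B$ has marginals bounded below on $\{|y|\le R+1/2\}$. So

$$\int_{\mathbb G}\int_{|y|\le R+1/2}\|\Psi(L,y)\|_2^2\,dy\,dL\le C(nr+1). \tag{5.2}$$

Let $\chi$ be as in the last proof. Let $\chi_1$ be obtained from it by applying the Laplacian $d$ times, and normalize so that $\|\chi_1\|_2=1$. Take $J\asymp s^{-d}$ functions

$$\phi_i(a)=s^{-d/2}\chi_1\big((a-a_i)/s\big)$$

with disjoint supports in $\frac12B$. They are orthonormal. Put $g_i=f_0*\phi_i=\int\phi_i(a)f_a\,da$. By Bessel's inequality,

$$\sum_i\|\Lambda g_i-g_i\|_2^2\le\int_B\|\Lambda f_a-f_a\|_2^2\,da\le Cr. \tag{5.3}$$

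The Fourier transform of the uniform density on a ball satisfies

$$\tilde f_0(\xi)=c|\xi|^{-(d+1)/2}\big\{\cos[R|\xi|-(d+1)\pi/4]+O(1/|\xi|)\big\}$$

as $|\xi|\to\infty$. The radial function $\tilde\chi_1$ is bounded away from zero on some annulus. Plancherel's theorem therefore gives $\|g_i\|_2^2\ge cs^{d+1}$ for small $s$, and

$$\sum_i\|g_i\|_2^2\ge cs. \tag{5.4}$$

Now let $\phi=\sum t_i\phi_i$ with $\sum t_i^2=1$, and let $g=f_0*\phi$. The Fourier transform of $g_L$ is the restriction of $\tilde g$ to $L$. By (2.1), and since $D+1\le4d$,

$$\begin{aligned}\int_{\mathbb G}\|g_L\|_2^2\,dL&\le C\int|\xi|^{-D-1}|\tilde\phi(\xi)|^2\,d\xi\\&\le Cs^{D+1}\int(1+|s\xi|^{-4d})|\tilde\phi(\xi)|^2\,d\xi\le Cs^{D+1}.\end{aligned} \tag{5.5}$$

The last step holds because $|s\xi|^{-2d}\tilde\phi$ is, up to sign, the Fourier transform of $\sum t_is^{-d/2}\chi((\cdot-a_i)/s)$, whose $L^2$ norm is bounded.

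The $g_i$ are supported in $(R+1/2)B$. So (5.2) bounds the squared Hilbert–Schmidt norm of the map from their marginals to their images under $\Lambda$. Also, (5.5) bounds the squared operator norm of the map from $(t_i)$ to the marginals of $\sum t_ig_i$. Consequently,

$$\sum_i\|\Lambda g_i\|_2^2\le C(nr+1)s^{D+1}.$$

With (5.3) and (5.4), this gives $cs\le Cr+C(nr+1)s^{D+1}$. Take $s=n^{-1/(D+1)}$. □

Theorems 4.1 and 5.1 together give the result announced in Section 1.

**Corollary 1.** *Fix $1\le k<d$ and $\kappa>1$. In the model (1.1), the minimax risk over $\mathcal F_\kappa$ is, up to powers of $\log n$,*

$$n^{-2/(2d-k+1)}$$

*in squared Hellinger distance and in integrated squared error, and*

$$n^{-2/(2d-k+4)}$$

*in total variation. The estimator (2.4) attains all three rates up to such factors.*

The corollary remains true if the $L_i$ have a known density $\pi$ with respect to $dL$ that is bounded away from zero and infinity, provided $T_w$ is replaced by $T_w/\pi(L)$. Indeed, (2.3) is then unchanged, while the bounds in Lemma 7 and the left side of (5.1) change by bounded factors.
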